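# Solving Integrated Periodic Timetabling and Passenger Routing on a Whole Polytrope

Claude

*Autonomous unpublished manuscript*

## Abstract

The feasible tensions of a periodic timetabling instance decompose into polytropes. Löbel and Lindner solve integrated periodic timetabling and passenger routing in polynomial time on a polytrope with one origin-destination pair, and on a single region of constant routing. They ask for the complexity on a whole polytrope with all pairs. We answer this question.

Suppose that the boarding events form $m$ classes, and the alighting events $n$ classes, within which all time differences are constant on the polytrope. Then one of $\binom{m+n-2}{m-1}$ explicit linear programs yields an optimal timetable. These programs do not depend on the demand, and in general no shorter list has this property. The problem is thus polynomial for bounded $m$ or $n$, and solvable in $4^\delta$ times polynomial time in dimension $\delta$. The base 4 is optimal unless Max-SAT with unbounded clause width can be solved exponentially faster than by brute force. For a fixed number $k$ of pairs with at most $\Delta$ access activities per origin and destination, we need $\Delta^{\lceil 3k/2\rceil}$ times polynomial time, although there can be $\Delta^{2k}$ regions. Finally, for integral bounds and positive lower bounds on driving, dwelling and transfer times, the best approximation ratio at each fixed period time $T\ge2$ is exactly $T$, unless P = NP.

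**2012 ACM Subject Classification** Applied computing → Transportation; Theory of computation → Parameterized complexity and exact algorithms

**Keywords and phrases** Periodic Timetabling, Passenger Routing, Polytropes, Exact Algorithms

## 1 Introduction

The quality of a timetable depends on the routes that passengers take, and these routes depend on the timetable. The *Integrated Periodic Timetabling and Passenger Routing Problem* (TimPass) captures this interaction by adding shortest path routing to the Periodic Event Scheduling Problem [24], see, e.g., [14, 17, 20]. It involves two discrete choices, periodic offsets and routes. Fixing the offsets leaves a convex set of timetables, called a *polytrope* [7].

Löbel and Lindner [14] describe how the routes vary on a polytrope. For one origin-destination (OD) pair, the regions of constant routing are indexed by the first and last event of the journey [14, Theorem 12]. TimPass is therefore polynomial on a polytrope if there is one OD pair, and on one region of the common refinement if there are many [14, Corollaries 13 and 14]. With $k$ OD pairs and $\Delta$ access activities per origin and destination, covering the polytrope in this way takes up to $\Delta^{2k}$ linear programs. The complexity of the problem on a whole polytrope is left open in [14, Section 7].

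The closest other work is that of Schmidt and Schöbel [21, 22] on aperiodic timetabling with routing. They prove NP-hardness, and they show that prescribing first and last events makes the problem polynomial, which leads to the same enumeration. A fixed polytrope is essentially an aperiodic instance, so we do not regard NP-hardness as such to be new. Our question is whether the enumeration of routings can be avoided, and by how much it can be beaten.

Our main result is that an optimum on the whole polytrope lies in a list of
$$B(m,n):=\binom{m+n-2}{m-1}$$
timetables, each obtained from one linear program (Theorem 11). Here $m$ and $n$ count the boarding and alighting events, where events with a constant time difference are counted once. The number of OD pairs does not enter, and the same list serves every demand. Its length is best possible for all $m$ and $n$ (Theorem 12). We obtain a polynomial algorithm whenever $m$ or $n$ is bounded, and an $O^*(4^\delta)$ algorithm on polytropes of dimension $\delta$ (Corollary 14), where $O^*$ hides factors polynomial in the input length. In comparison, there can be $(\delta+1)!$ regions. For fixed $k$, a second algorithm lowers the exponent of $\Delta$ from $2k$ to $\lceil 3k/2\rceil$ (Theorem 15).

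We complement the algorithms by lower bounds. A running time of $O^*(B(m,n)^{1-\varepsilon})$ or $O^*((4-\varepsilon)^\delta)$ would give an exponential speed-up for general Max-SAT (Theorem 18). The problem is W[2]-hard in $m$ and W[1]-hard in $k$ (Theorem 19). For integral bounds and positive minimum driving, dwelling and transfer times, it is NP-hard to improve on the approximation ratio $T$ that every feasible timetable achieves (Theorem 20).

The combinatorics behind Theorem 11 is classical. The number $B(m,n)$ and the indexing of spanning trees by *signatures* come from the work of Balinski and coauthors on transportation polyhedra and their duals [4, 5, 6], see also [18]. Develin and Sturmfels [10] bound the number of vertices of a $\delta$-dimensional polytrope by $\binom{2\delta}{\delta}$, which together with concavity already explains the base 4. What we add is the reduction of TimPass to this structure, the resulting algorithms, and the lower bounds.

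Section 2 fixes the model. Section 3 develops the geometry, and Section 4 presents the algorithms. The hardness results follow in Section 5, and Section 6 lists open questions.

## 2 Problem Modeling

### 2.1 TimPass on a Polytrope

We use the model of [14] with rational data. An *extended event-activity network* is a digraph $G=(V,A)$. Its vertices are *source cells*, *target cells*, and a set $E$ of departure and arrival *events*. *Access activities* lead from source cells to departure events, which we then call *boarding events*, and from arrival events, then called *alighting events*, to target cells. The remaining activities form a set $A_E$ of arcs between events, of the types *drive*, *dwell*, *transfer* and *other*. A *passenger path* leads from a source cell to a target cell and avoids the type *other*.

An instance also specifies a period time $T\in\mathbb N$, bounds $0\le\ell_a\le u_a<\ell_a+T$, a transfer penalty $\rho\ge0$, and demands $d_{st}\ge 0$. We assume that the set $\mathcal D$ of OD pairs $(s,t)$ with $d_{st}>0$ is non-empty and that each of them has a passenger path.

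For periodic offsets $z\in\mathbb Z^{A_E}$ and $\pi\in\mathbb R^E$, the *tension* of $a=(e,f)\in A_E$ is $x_a=\pi_f-\pi_e+Tz_a$. Put
$$\Pi:=\{\pi\in\mathbb R^E\mid \ell_a\le x_a\le u_a\text{ for all }a\in A_E\}.$$
The tensions of the points of $\Pi$ form the *polytrope* $R(z)$. We call these points timetables, as reducing them modulo $T$ gives periodic timetables.

We assume that $G[E]$ is weakly connected. This can be achieved by inserting bridges of type *other* with bounds $[0,0]$, which affects neither the old tensions nor the passenger paths. Then $R(z)$ is affinely isomorphic to $\Pi/\mathbb R\mathbf 1$.

An access activity $a$ costs $\ell_a$, a transfer activity costs $x_a+\rho$, and any further activity costs $x_a$. Let $\tau_{st}(\pi)$ be the least cost of a passenger path from $s$ to $t$.

▶ **Definition 1** (Polytrope TimPass). *Given an instance and offsets $z$ with $\Pi\ne\emptyset$, minimize the total travel time $\tau(\pi):=\sum_{(s,t)\in\mathcal D}d_{st}\tau_{st}(\pi)$ over $\pi\in\Pi$.*

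We write $N^+(s)$ and $N^-(t)$ for the events adjacent to the cells $s$ and $t$. The next lemma restates [14, Lemma 11 and Theorem 12].

▶ **Lemma 2.** *One can compute numbers $\gamma_{st}(g,h)\in\mathbb Q\cup\{\infty\}$ in polynomial time such that for all $\pi\in\Pi$,*
$$\tau_{st}(\pi)=\min_{g\in N^+(s),\,h\in N^-(t)}\big(\gamma_{st}(g,h)+\pi_h-\pi_g\big).\tag{1}$$

**Proof.** By telescoping, a passenger path with first event $g$ and last event $h$ costs $\pi_h-\pi_g$ plus a constant. Let $\gamma_{st}(g,h)$ be the least such constant. It is found by a shortest path computation at any one point of $\Pi$. ◀

### 2.2 Lags and Classes

▶ **Definition 3** (Lags and Classes). *The* lag *of two events is $\lambda(e,f):=\min_{\pi\in\Pi}(\pi_f-\pi_e)$. Two events belong to the same* class *if $\pi_f-\pi_e$ is constant on $\Pi$, i.e., if $\lambda(e,f)+\lambda(f,e)=0$. We denote by $m$ the number of classes containing a boarding event, by $n$ the number of classes containing an alighting event, and we set $\delta:=\dim R(z)$.*

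The lags are finite and computable in polynomial time. Directly from the definition,
$$\lambda(e,e)=0,\qquad \lambda(g,f)\ge\lambda(g,e)+\lambda(e,f),\qquad \Pi=\{\pi\mid \pi_f-\pi_e\ge\lambda(e,f)\ \ \forall e,f\in E\}.\tag{2}$$
Every implicit equality of $\Pi$ involves two events of one class. The affine hull of $\Pi$ is therefore given by the time differences within the classes. Hence there are exactly $\delta+1$ classes, and $m,n\le\delta+1$.

### 2.3 Clock Systems

The following shorthand serves for our examples and reductions.

▶ **Definition 4** (Clock System). *A* clock system *consists of a weakly connected digraph, whose vertices are called* clocks*, and a list of* requests*. Each arc $a$ has integer bounds $[\alpha_a,\beta_a]$, and*
$$\Theta:=\{\theta\mid \alpha_a\le\theta_j-\theta_i\le\beta_a\text{ for all arcs }a=(i,j)\}$$
*is non-empty. The* slack *of $a=(i,j)$ is $\sigma_a:=\theta_j-\theta_i-\alpha_a$. A request $r$ has a non-empty set $O_r$ of arcs, its* options*, with* surcharges *$c_{ra}\in\{0,1\}$. Its* cost *is $\min_{a\in O_r}(\sigma_a+c_{ra})$, and $F(\theta)$ is the total cost of all requests.*

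Surcharges are zero unless stated otherwise. The function $F$ is concave, so it attains its minimum at a vertex of the polytope $\Theta/\mathbb R\mathbf 1$. By total unimodularity, all slacks at a vertex are integers.

▶ **Lemma 5.** *Given a clock system and an integer $T>\max_a(\beta_a-\alpha_a)$, one can construct in polynomial time an instance of Polytrope TimPass with period time $T$ and the following properties.*

1. *The clocks are events, and restriction to them is an affine bijection $\Pi\to\Theta$.*
2. *Each request becomes an OD pair of demand one, whose travel time is one plus the cost of the request.*
3. *A class contains a boarding (alighting) event if and only if it contains the tail (head) of an option.*
4. *All bounds are integers, all driving activities have lower bound one, and there are no dwelling or transfer activities.*

**Proof.** A condition $\pi_f-\pi_e\in[\alpha,\beta]$ with $\beta-\alpha<T$ is imposed by an activity $a=(e,f)$ of type *other* with bounds $[\alpha+Tz_a,\beta+Tz_a]$, where $z_a$ is chosen such that $0\le\alpha+Tz_a<T$. Make each clock a departure event and impose the bounds of all arcs in this way.

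For each request $r$, add cells $s_r$ and $t_r$. For each option $a=(i,j)\in O_r$, add a new departure event $g$ and a new arrival event $h$, and impose $\pi_g-\pi_i=0$ and $\pi_h-\pi_j=1-\alpha_a$. Add a driving activity $(g,h)$ with bounds $[1,1+\beta_a-\alpha_a]$ and offset zero. Its tension is $1+\sigma_a$, so it imposes no new condition. Finally, add access activities $(s_r,g)$ of length $c_{ra}$ and $(h,t_r)$ of length zero. The only $s_r$-$t_r$-paths are the paths $(s_r,g,h,t_r)$, and all claims follow. ◀

## 3 The Geometry of Optimal Timetables

### 3.1 Introductory Examples

The first example shows that visiting all regions is expensive even if empty regions are skipped. The second one displays the structure that we use instead.

▶ **Example 6** (Many regions). Take $L$ clocks and all arcs $(i,j)$, $i\neq j$, with bounds $[-1,1]$. For each pair $\{i,j\}$, create a request with the options $(i,j)$ and $(j,i)$. The better option is determined by the sign of $\theta_i-\theta_j$. The maximal regions of constant routing thus correspond to the orderings of the clocks. There are $L!=(\delta+1)!$ of them.

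▶ **Example 7** (Staircase). Take clocks $y_1,\dots,y_m$ and $w_1,\dots,w_n$, and use the same symbols for their times. For each *position* $(i,j)\in[m]\times[n]$, add an arc $(y_i,w_j)$ with bounds $[ij,\,ij+mn]$. Its slack is $\sigma_{ij}=w_j-y_i-ij$. A *lattice path* leads from $(1,1)$ to $(m,n)$ by steps $(1,0)$ and $(0,1)$. There are $B(m,n)$ lattice paths, and they are the maximal chains of $[m]\times[n]$ in the product order. We make three observations.

1. *At every point of $\Theta$, the positions of zero slack form a chain.* For $i<i'$ and $j>j'$, we have
$$\sigma_{ij}+\sigma_{i'j'}=\sigma_{ij'}+\sigma_{i'j}+(i'-i)(j-j')>0.$$

2. *For every lattice path $P$, there is an integral point $\theta^P\in\Theta$ whose slack vanishes exactly on $P$.* Let $P$ occupy the columns $c_{i-1},\dots,c_i$ of row $i$, where $c_0=1$ and $c_m=n$. Put $y_1=0$, $y_{i+1}=y_i-c_i$, and $w_j=\max_i(y_i+ij)$. For fixed $j$, the sequence $(y_i+ij)_i$ has the non-increasing increments $j-c_i$. It is thus maximal at $i$ if and only if $c_{i-1}\le j\le c_i$. Moreover, all slacks are at most $(m-1)(n-1)$.

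3. *No two clocks have a constant difference.* Adding $1/2$ to all $w_j$ in $\theta^P$ gives an interior point of $\Theta$.

A lattice path is a spanning tree of the complete bipartite graph on rows and columns, and it is determined by its numbers of positions in the rows. We will see that such row counts suffice to locate an optimum on every polytrope.

### 3.2 Theoretic Results

For lists of events $\mathbf g=(g_i)$ and $\mathbf h=(h_j)$, possibly with repetitions, consider the dual transportation polyhedron
$$Q(\mathbf g,\mathbf h):=\{(y,w)\mid w_j-y_i\ge\lambda(g_i,h_j)\text{ for all }i,j\}.$$
Every $\pi\in\Pi$ gives a point of $Q(\mathbf g,\mathbf h)$ via $y_i=\pi_{g_i}$ and $w_j=\pi_{h_j}$. The converse holds up to changes that can only benefit the passengers.

▶ **Lemma 8.** *For every $(y,w)\in Q(\mathbf g,\mathbf h)$ there is a $\pi\in\Pi$ with*
$$\lambda(g_i,h_j)\le\pi_{h_j}-\pi_{g_i}\le w_j-y_i\qquad\text{for all }i,j.$$

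**Proof.** Set $\pi_e:=\max_i(y_i+\lambda(g_i,e))$ for $e\in E$. If $i$ attains the maximum for $e$, then by (2), every event $f$ satisfies
$$\pi_f\ge y_i+\lambda(g_i,f)\ge y_i+\lambda(g_i,e)+\lambda(e,f)=\pi_e+\lambda(e,f).$$
Hence $\pi\in\Pi$, which also gives the left inequality. The right one follows from $\pi_{g_i}\ge y_i$ and $\pi_{h_j}=\max_i(y_i+\lambda(g_i,h_j))\le w_j$. ◀

For the rest of this section, let $g_1,\dots,g_m$ represent the classes with a boarding event, and let $h_1,\dots,h_n$ represent those with an alighting event. A class may occur in both lists. We regard the pairs $(i,j)$ as the edges of the complete bipartite graph $K_{m,n}$ on *rows* $i$ and *columns* $j$. An edge is *tight* for $\pi$ if $\pi_{h_j}-\pi_{g_i}=\lambda(g_i,h_j)$.

▶ **Lemma 9.** *There is an optimal timetable whose tight edges contain a spanning tree of $K_{m,n}$.*

**Proof.** An optimal timetable $\pi^*$ exists because $R(z)$ is compact. For each OD pair, fix events $g,h$ that attain the minimum in (1) at $\pi^*$. On $\Pi$, their times differ from those of their representatives by constants. Summing over the OD pairs yields a constant $C$ and weights $\omega_{ij}\ge0$ such that
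$$\tau(\pi)\le C+\sum_{i,j}\omega_{ij}(\pi_{h_j}-\pi_{g_i})\qquad\text{for all }\pi\in\Pi,\tag{3}$$
with equality at $\pi^*$.

The polyhedron $Q(\mathbf g,\mathbf h)\cap\{y_1=0\}$ contains no line, and $\sum_{i,j}\omega_{ij}(w_j-y_i)$ is bounded below on it. Let $(y,w)$ be a minimizing vertex. Comparing with the point given by a shift of $\pi^*$, we get
$$C+\sum_{i,j}\omega_{ij}(w_j-y_i)\le\tau(\pi^*).$$
The edges with $w_j-y_i=\lambda(g_i,h_j)$ connect all rows and columns. Otherwise, a component not containing row 1 could be shifted slightly in both directions, and $(y,w)$ would not be a vertex.

Apply Lemma 8 to $(y,w)$. All these edges are tight for the resulting timetable $\pi$, and $\tau(\pi)\le\tau(\pi^*)$ by (3). ◀

There are $m^{n-1}n^{m-1}$ spanning trees, but we only need to know their row degrees. We borrow the name from [4] and lower the degrees by one.

▶ **Definition 10** (Signature Timetable). *A* signature *is a vector $\mu\in\mathbb Z_{\ge0}^m$ with $\sum_i\mu_i=n-1$. A* signature timetable *$\pi^\mu$ is any minimizer over $\Pi$ of*
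$$\Phi_\mu(\pi):=\sum_{j=1}^n\pi_{h_j}-\sum_{i=1}^m\Big(\mu_i+\frac1m\Big)\pi_{g_i}.$$

There are $B(m,n)$ signatures. The coefficients of $\Phi_\mu$ sum to zero, so $\Phi_\mu$ is a linear function on the polytope $\Pi/\mathbb R\mathbf 1$ and has a minimizer. It does not involve the demands, the access times or the transfer penalty.

▶ **Theorem 11.** *Choose an arbitrary signature timetable $\pi^\mu$ for each of the $B(m,n)$ signatures $\mu$. Then*
$$\min_{\pi\in\Pi}\tau(\pi)=\min_\mu\tau(\pi^\mu).$$

**Proof.** By Lemma 9, there is an optimal timetable $\pi^*$ with a spanning tree $\mathcal T$ of tight edges. Put $\mu_i:=\deg_{\mathcal T}(i)-1$ for each row $i$. Since $\mathcal T$ has $m+n-1$ edges, $\mu$ is a signature.

For a row $r$, root $\mathcal T$ at $r$, and let $M_r$ consist of the edges that join the columns to their parents. Every column meets one edge of $M_r$. A row $i$ meets one such edge per child, i.e., $\mu_i$ edges if $i\ne r$, and $\mu_i+1$ edges if $i=r$. Let $\varphi$ be the average of the incidence vectors of $M_1,\dots,M_m$. Then $\varphi$ has column sums $1$ and row sums $\mu_i+1/m$. It vanishes outside $\mathcal T$, and it is positive on each $(i,j)\in\mathcal T$ because $(i,j)\in M_i$.

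Consequently, every $\pi\in\Pi$ satisfies
$$\Phi_\mu(\pi)=\sum_{(i,j)\in\mathcal T}\varphi_{ij}(\pi_{h_j}-\pi_{g_i})\ \ge\sum_{(i,j)\in\mathcal T}\varphi_{ij}\,\lambda(g_i,h_j),$$
with equality if and only if all edges of $\mathcal T$ are tight for $\pi$. Equality holds for $\pi^*$, and hence for the minimizer $\pi^\mu$.

As $\mathcal T$ is a spanning tree, $\pi^\mu-\pi^*$ takes one common value on all representatives. It therefore takes this value on all boarding and alighting events. By (1), $\tau(\pi^\mu)=\tau(\pi^*)$. ◀

No list that is chosen independently of the demand can be shorter in general.

▶ **Theorem 12.** *For all $m,n\ge1$, there are a network and a polytrope with these class numbers such that any set of timetables that contains an optimum for every demand has at least $B(m,n)$ elements.*

**Proof.** In Example 7, create one request per position, with this position as its only option, and apply Lemma 5. The class numbers are $m$ and $n$ by observation 3. For a lattice path $P$, keep the demands of the positions on $P$ and set all other demands to zero. By observation 2, a timetable is then optimal if and only if its slack vanishes on $P$. By observation 1, no timetable achieves this for two different lattice paths. ◀

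## 4 Exact Algorithms

### 4.1 Arbitrarily Many OD Pairs

▶ **Algorithm 13** (Signature Search).
Input: instance of Polytrope TimPass
Output: optimal timetable $\pi^*\in\Pi$

1. Compute the lags, the classes, and representatives $g_1,\dots,g_m,h_1,\dots,h_n$.
2. For each signature $\mu$, minimize $\Phi_\mu$ over $\Pi$ and evaluate $\tau$ at the minimizer.
3. Return the best timetable encountered.

The linear programs in Step 2 have the same constraints as the one that [14] solves for a single region. In particular, they are dual to minimum cost flow problems.

▶ **Corollary 14.** *Algorithm 13 solves Polytrope TimPass in time $O^*(B(m,n))$ and polynomial space, where*
$$B(m,n)\le\min\{n^{m-1},\ m^{n-1},\ 4^{\delta}\}.$$
*The running time is polynomial, for any number of OD pairs, if $m$ or $n$ is bounded or if $\delta$ is at most logarithmic in the input length.*

**Proof.** Correctness is Theorem 11. The signatures can be generated one at a time in lexicographic order. A signature is determined by its first $m-1$ entries, which lie in $\{0,\dots,n-1\}$. This gives the first bound, and the second follows from $B(m,n)=B(n,m)$. Finally, $B(m,n)\le2^{m+n-2}\le4^\delta$. ◀

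For instance, the problem is polynomial for a bounded number of source cells of bounded degree and arbitrarily many target cells. If the events belong to $L$ lines with fixed driving and dwelling times, then $\delta\le L-1$, and the running time is $O^*(4^L)$ for any number of stops.

### 4.2 Few OD Pairs

If there are few OD pairs but many access activities, a different method is preferable. We fix the boarding events and treat the alighting events by meet-in-the-middle [13]. Abboud and Lewi [1] use this pattern for weighted subgraph problems, and the passage to dominance queries follows Chan [8].

▶ **Theorem 15.** *Let $k$ be fixed. If there are $k$ OD pairs and each cell has at most $\Delta\ge2$ access activities, then Polytrope TimPass can be solved in time $O^*(\Delta^{\lceil3k/2\rceil})$.*

**Proof.** Write $(s_j,t_j)$, $d_j$ and $\gamma_j$ for the data of the $j$-th pair. By Lemma 2, the optimal value is the minimum of
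$$\operatorname{val}(\mathbf g,\mathbf h):=\sum_{j=1}^kd_j\gamma_j(g_j,h_j)+\min_{\pi\in\Pi}\sum_{j=1}^kd_j(\pi_{h_j}-\pi_{g_j})$$
over all $\mathbf g\in\prod_jN^+(s_j)$ and $\mathbf h\in\prod_jN^-(t_j)$. Given minimizing lists, one linear program yields an optimal timetable.

By Lemma 8, the inner minimum equals the minimum of $\sum_jd_j(w_j-y_j)$ over $Q(\mathbf g,\mathbf h)$. By linear programming duality, this is the maximum of $\sum_{i,j}\varphi_{ij}\lambda(g_i,h_j)$ over all non-negative matrices $\varphi$ with row sums $d_i$ and column sums $d_j$. These matrices form a polytope that does not depend on $\mathbf g$ or $\mathbf h$. Each of its vertices $\varphi^1,\dots,\varphi^K$ is determined by a spanning tree of $K_{k,k}$, so $K\le k^{2k-2}$ is bounded. We obtain
$$\operatorname{val}(\mathbf g,\mathbf h)=\max_{p\in[K]}\ \sum_{j=1}^k\Big(d_j\gamma_j(g_j,h_j)+\sum_{i=1}^k\varphi^p_{ij}\lambda(g_i,h_j)\Big).\tag{4}$$

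Fix one of the at most $\Delta^k$ lists $\mathbf g$. Discard all choices $h_j$ with $\gamma_j(g_j,h_j)=\infty$, and skip $\mathbf g$ if no choice is left for some $j$. The $j$-th summand in (4), viewed as a vector indexed by $p$, now depends on $h_j$ only. List all sums $X\in\mathbb Q^K$ of the first $\lceil k/2\rceil$ summands, and all sums $Y\in\mathbb Q^K$ of the remaining ones. Both lists have at most $\Delta^{\lceil k/2\rceil}$ entries, and we have to minimize $\max_p(X_p+Y_p)$.

An index $p$ attains this maximum if and only if
$$Y_q-Y_p\le X_p-X_q\qquad\text{for all }q\in[K].\tag{5}$$
For each $p$, store the points $(Y_q-Y_p)_{q\in[K]}$ with weights $Y_p$ in a range tree. In fixed dimension, such a tree on $M$ points is built with $M\log^{O(1)}M$ operations and finds a point of minimum weight in an orthant with $\log^{O(1)}M$ operations [11]. One query for each $X$ and $p$ finds the least $Y_p$ subject to (5), if any $Y$ satisfies (5). The least of the resulting values $X_p+Y_p$ is the desired minimum.

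Over all $\mathbf g$, this takes $\Delta^{k+\lceil k/2\rceil}\log^{O(1)}\Delta$ operations on numbers of polynomial size. ◀

▶ Remark 16. The case $k=1$ is [14, Corollary 13]. For every $k\ge2$, the exponent is smaller than that of the worst-case number of regions. Indeed, give each OD pair its own $\Delta$ boarding and $\Delta$ alighting events with access times zero, and join them by all $\Delta^2$ driving activities with bounds $[1,2]$ and offset zero. Each pair uses its latest departure and its earliest arrival, and all $\Delta^{2k}$ combinations give maximal regions.

## 5 Limits of Further Improvement

All reductions below construct clock systems, to which Lemma 5 is applied.

### 5.1 The Exponential Running Time

*Max-SAT* asks for the largest number of simultaneously satisfiable clauses of a CNF formula with $N$ variables. The width of the clauses is unrestricted. A refutation of the Exponential Time Hypothesis and faster algorithms for Max-$k$-SAT have recently been announced, see [2]. These concern bounded width, and we know of no $O^*(2^{(1-\varepsilon)N})$ algorithm for general Max-SAT. We state our result as an implication, which needs no hypothesis.

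For a set $S$ of positions in Example 7, the *$S$-request* has all positions as options, with surcharge zero on $S$ and one elsewhere.

▶ **Lemma 17.** *Equip the staircase with a non-empty list of such requests. Then the class numbers are $m$ and $n$, and $F$ attains its minimum at some $\theta^P$. At $\theta^P$, the $S$-request costs zero if $P$ meets $S$, and one otherwise.*

**Proof.** The class numbers follow from observation 3 and Lemma 5. Every position lies on a lattice path, so by observation 2, an edge is tight if and only if its slack is zero. By Lemma 9, some optimum has a spanning tree of $m+n-1$ positions of zero slack. By observation 1, they form a lattice path $P$, so this optimum is a shift of $\theta^P$. The last claim holds because the slacks of $\theta^P$ are zero on $P$ and at least one elsewhere. ◀

▶ **Theorem 18.** *Let $0<\varepsilon<1$.*

1. *If Polytrope TimPass can be solved in time $O^*(B(m,n)^{1-\varepsilon})$, then Max-SAT can be solved in time $O^*(2^{(1-\varepsilon)N})$.*
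2. *If Polytrope TimPass can be solved in time $O^*((4-\varepsilon)^\delta)$, then Max-SAT can be solved in time $O^*(2^{(1-\eta)N})$ for some $\eta>0$.*

**Proof.** We may assume that no clause is empty or contains a variable twice.

(1) For $r\in\{0,\dots,N\}$, take the staircase with $m=r+1$ and $n=N-r+1$. For each $\nu\in[N]$, a lattice path has exactly one position $(i,j)$ with $i+j=\nu+2$. Let this position assign the value $i\bmod2$ to the variable $\xi_\nu$. This is a bijection between the lattice paths and the assignments for which the sequence $1,\xi_1,\dots,\xi_N$ changes its value exactly $r$ times.

For each clause, create the $S$-request, where $S$ consists of the positions whose assigned value satisfies the clause. By Lemma 17, $\min F$ is the least number of violated clauses among the assignments with $r$ changes. It remains to solve these $N+1$ instances. They have polynomial size, and $B(m,n)=\binom Nr\le2^N$.

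(2) *The building block.* For $b\ge2$, take clocks $0,\dots,b$ and all arcs $(i,j)$, $i<j$, with bounds $\big[\binom{j-i+1}2,\binom{b+1}2\big]$. The arc $(0,b)$ is fixed, and all other upper bounds are redundant. In the coordinates $\theta_i-\theta_{i-1}$, this is Loday's associahedron. It has dimension $b-1$ and $C_b=\frac1{b+1}\binom{2b}b$ vertices [15].

Put $q:=\lfloor\log_2C_b\rfloor$. Since $q/(b-1)\to2$, we can fix $b$ and $\zeta>0$ with
$$(4-\varepsilon)^{b-1}\le2^{(1-2\zeta)q}.$$
Choose $c\ge1$ such that Lemma 5 and the assumed algorithm solve a clock system of encoding length $I$ in time $O((4-\varepsilon)^\delta I^c)$. Put $\eta:=\zeta/(2bc)$ and $K:=\lceil\eta N\rceil$.

*Shortening the clauses.* In the spirit of [23], truncate each clause with more than $K$ literals to its first $K$ literals. Call an assignment *exceptional* if it violates a clause obtained by truncation. There are $O^*(2^{(1-\eta)N})$ exceptional assignments, and we evaluate the original formula on all of them. Truncation never increases the number of satisfied clauses, and it preserves this number for non-exceptional assignments. The original optimum is thus the larger of the best exceptional value and the optimum of the shortened formula.

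*The shortened formula.* Split the variables into $\lceil N/q\rceil$ groups of size at most $q$. Take one building block per group and identify their clocks $0$. Then $\Theta/\mathbb R\mathbf 1$ is the product of the blocks, and $\delta=(b-1)\lceil N/q\rceil$. Fix a surjection from the vertices of each block onto the assignments of its group.

Consider a clause, and a tuple consisting of one vertex for each block whose group meets the clause. If the tuple encodes an assignment that violates the clause, create a request. Its options are all arcs of these blocks. An arc has surcharge one if its slack at the tuple is zero, and surcharge zero otherwise.

Let $\theta$ be a vertex of the product. If $\theta$ agrees with the tuple, then every option costs at least one by integrality, and an arc $(0,b)$ costs exactly one. Otherwise, in some block, $\theta$ is at a vertex $v'$ different from the vertex $v$ of the tuple. As $v'$ is determined by its arcs of zero slack, one of them has positive slack at $v$. The request then costs zero. Hence $F(\theta)$ is the number of clauses violated by the assignment that $\theta$ encodes. Since $F$ attains its minimum at a vertex, $\min F$ gives the optimum of the shortened formula.

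Each clause yields at most $C_b^K\le4^{bK}$ requests. The time to find $\min F$ is therefore
$$O^*\big((4-\varepsilon)^\delta\,4^{bcK}\big)=O^*\big(2^{(1-2\zeta)N}\,2^{\zeta N}\big)=O^*\big(2^{(1-\zeta)N}\big).$$
As $\eta\le\zeta$, the claim follows. ◀

### 5.2 The Polynomial Cases

For fixed $m$ or $k$, the degrees of our polynomial running times grow with the parameter. Some growth is unavoidable unless FPT = W[1].

▶ **Theorem 19.** *The decision version of Polytrope TimPass is W[2]-hard with parameter $m$. It is W[1]-hard with parameter $k=|\mathcal D|$, even for $T=3$.*

**Proof.** We reduce from Hitting Set and Multicolored Clique, which are W[2]-hard and W[1]-hard, respectively, in the solution size [9].

Suppose that sets $S_1,\dots,S_M\subseteq[n]$ are to be hit by at most $r$ elements. Take the staircase with $m=2r+1$. Create the $\{(i,j)\}$-request for each position with odd $i$, and the $(\{2,4,\dots,2r\}\times S_l)$-request for each $l\in[M]$. A lattice path has $2r+n$ positions, of which at least $r$ lie in even rows. By Lemma 17,
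$$F(\theta^P)\ge(r+1)n-(r+n)=r(n-1).$$
Equality holds if and only if $P$ has exactly one position in each even row and the columns of these positions hit all sets. Every non-decreasing sequence of $r$ columns arises from a lattice path with one position per even row. Hence $\min F=r(n-1)$ if and only if a hitting set exists.

Now consider a graph whose vertices are partitioned into $k$ non-empty colors. Take clocks $y_v,w_v$ for each vertex $v$. For all $v,v'$, add the arc $(y_v,w_{v'})$, with bounds $[1,2]$ if $v$ and $v'$ are distinct and non-adjacent, and $[0,2]$ otherwise. The point $y\equiv0$, $w\equiv2$ is feasible. For each color, create a request with the options $(y_v,w_v)$ for the vertices $v$ of this color.

If $F=0$, then each color has a vertex $v$ with $w_v=y_v$. Two such vertices satisfy $(w_{v'}-y_v)+(w_v-y_{v'})=0$, so they are adjacent. Conversely, given a clique with one vertex of each color, set $y_v=w_v=1$ on the clique, and $y_v=0$, $w_v=2$ elsewhere. This point is feasible and has $F=0$. ◀

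### 5.3 Approximation

Call an instance *proper* if all bounds are integers and $\ell_a\ge1$ for all driving, dwelling and transfer activities. Schiewe and Schöbel [20] relate the loss caused by fixing the routes in advance to the period time. We show that on a polytrope, no polynomial algorithm avoids a loss of this size unless P = NP. The proof uses a covering gadget in the style of Lund and Yannakakis [16], and a recursion inspired by Halperin and Krauthgamer [12].

▶ **Theorem 20.** *Fix an integer $T\ge2$ and $0<\varepsilon\le T-1$. On proper instances of Polytrope TimPass with period time $T$, every $\pi\in\Pi$ is a $T$-approximation, and it is NP-hard to find a $(T-\varepsilon)$-approximation.*

**Proof.** Every driving, dwelling or transfer activity has $u_a\le\ell_a+T-1\le T\ell_a$. The cost of any passenger path thus varies by a factor of at most $T$, which proves the first claim.

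For the second claim, we use Label Cover. An instance is a bipartite graph without isolated vertices, with edge set $\mathcal E$ and maps $p_e\colon\Sigma\to\Sigma$ for $e\in\mathcal E$. A labeling $\Lambda$ of the vertices by $\Sigma$ satisfies an edge $e$ with left end $v$ and right end $v'$ if $p_e(\Lambda(v))=\Lambda(v')$. For every $\eta>0$, there is a finite alphabet $\Sigma$ for which it is NP-hard to distinguish *yes-instances*, where some labeling satisfies all edges, from *no-instances*, where none satisfies more than an $\eta$-fraction [3, 19].

Fix the constants $M:=\lceil2T/\varepsilon\rceil$, $\eta:=1/(2M^2)$ and $\kappa:=2^{-2M-1}$, and fix $L$ with $(1-\kappa)^L\le1/M$.

*The covering gadget.* Let $U:=\mathcal E\times\{0,1\}^\Sigma$. For a vertex $v$ and a label $l$, define
$$S_{v,l}:=\begin{cases}\{(e,\xi)\in U\mid v\in e,\ \xi_{p_e(l)}=1\}&\text{if $v$ is a left vertex,}\\ \{(e,\xi)\in U\mid v\in e,\ \xi_l=0\}&\text{if $v$ is a right vertex.}\end{cases}$$
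These sets are non-empty and their union is $U$. For a labeling $\Lambda$ and $o\in U$, let $\chi_\Lambda(o)$ count the vertices $v$ with $o\in S_{v,\Lambda(v)}$. We need three properties.

- (a) The average of $\chi_\Lambda$ over $U$ is one.
- (b) If $\Lambda$ satisfies all edges, then $\chi_\Lambda\equiv1$.
- (c) In a no-instance, for any labelings $\Lambda_1,\dots,\Lambda_r$ with $r\le M$, the sum $\sum_i\chi_{\Lambda_i}$ vanishes on at least a $\kappa$-fraction of $U$.

For an edge $e$ with left end $v$ and right end $v'$, we have $\chi_\Lambda(e,\xi)=\xi_{p_e(\Lambda(v))}+1-\xi_{\Lambda(v')}$. This gives (a) and (b). For (c), note that using $\Lambda_i$ on the left and $\Lambda_j$ on the right satisfies at most an $\eta$-fraction of the edges. Since $M^2\eta=1/2$, the sets $\{p_e(\Lambda_i(v))\}_i$ and $\{\Lambda_j(v')\}_j$ are disjoint for at least half of the edges. For such an edge, at least a $2^{-2M}$-fraction of the vectors $\xi$ are zero on the first set and one on the second. This proves (c).

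*The clock system.* We define two-terminal series-parallel digraphs $H_j$ whose arcs are colored by words in $U^j$. The graph $H_0$ is a single arc. For $j\ge1$, the *section* $(v,l)$ is the parallel composition of one copy of $H_{j-1}$ for each $o\in S_{v,l}$, where the colors of this copy receive the prefix $o$. Compose the sections of each vertex $v$ in series, and compose the resulting chains in parallel. This is $H_j$.

Give all arcs of $H_L$ the bounds $[1-T,0]$, and add an uncolored arc with bounds $[1-T,1-T]$ from the first terminal to the last. For each color in $U^L$, create a request whose options are the arcs of this color. Every color occurs. As $L$ is constant, Lemma 5 gives a proper instance of polynomial size with period time $T$.

*The vertices.* Normalize the last terminal to time zero. Times do not increase along arcs, so they lie in $[0,T-1]$. All bounds are multiples of $T-1$. By total unimodularity, every vertex $\theta$ therefore takes only the values $0$ and $T-1$.

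For such a point, call a copy of some $H_j$ *active* if its terminals have different times. The time is constant on an inactive copy. In an active copy with $j\geq1$, the time drops in exactly one section of each chain. This defines a labeling $\Lambda$, and exactly $\chi_\Lambda(o)$ of its copies of $H_{j-1}$ with prefix $o$ are active. Conversely, any recursive choice of labelings for the active copies defines a point of $\Theta$.

Choose a color $(o_1,\dots,o_L)$ uniformly at random, and let $Z_j$ be the number of active copies of $H_{L-j}$ with accumulated prefix $(o_1,\dots,o_j)$. Then $Z_0=1$. The request of this color costs zero if $Z_L>0$, and $T-1$ otherwise. Thus
$$\tau=|U|^L\big(T-(T-1)\Pr[Z_L>0]\big).$$

*The gap.* In a yes-instance, use a satisfying labeling in all active copies. By (b), $Z_L\equiv1$, so $\tau=|U|^L$.

In a no-instance, consider any vertex $\theta$. By (a), $(Z_j)$ is a non-negative martingale with respect to the letters $o_j$. The maximal inequality gives $\Pr[\max_jZ_j>M]\le1/M$. By (c), conditional on any prefix with $1\le Z_j\le M$, we have $Z_{j+1}=0$ with probability at least $\kappa$. As the value zero is absorbing,
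$$\Pr[Z_L>0]\le\frac1M+(1-\kappa)^L\le\frac2M\le\frac\varepsilon T.$$
Hence $\tau>(T-\varepsilon)|U|^L$ at every vertex, and by concavity on all of $\Pi$. A $(T-\varepsilon)$-approximation would distinguish the two cases. ◀

## 6 Conclusion and Outlook

TimPass can be solved on a whole polytrope without enumerating its routing regions, since $B(m,n)$ timetables suffice for all demands at once. This number is exact in the worst case, and lowering the exponent of the resulting running time by a constant factor would give an exponential speed-up for Max-SAT.

We do not know whether the exponent $\lceil3k/2\rceil$ in Theorem 15 is optimal, and the hidden factors there grow quickly with $k$. We have also not tested the algorithms computationally. When $B(m,n)$ is moderate, Signature Search can serve as an exact replacement for the polytrope heuristics in the integrated tropical neighborhood search of [14]. For large networks, it would be interesting to see whether a local search over signatures finds improvements that rerouting single OD pairs misses.
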